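# From Local to Global Repair: The Cost of Repairing Every Set of $h$ Failures in MDS Array Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-alphabet bounds of Zhang, Li and Hu concern a single failure set. Those authors ask how much more bandwidth is needed when one code must serve all failure sets. We study this question for centralized linear repair of $h$ failures in $(n,k,\ell)$ MDS array codes with fixed $\ell\ge2$ and redundancy $r=n-k$. Our lower bounds hold over every finite field. Our constructions, and hence the optimal values stated below, use fields of size $q\ge 3n^r$.

Suppose that $h$ and the number of unavailable survivors are fixed and that $r$ is large. The local optimum is then one symbol per helper. We show that one code can attain it for all failure sets and helper sets up to a length of order $r^2$, and that at greater lengths the gap is $\Theta(n/r^2)$. If the helpers may be chosen freely, the optimal bandwidth is $k+\Theta(1+k/r^2)$. For $h\ge2$, stacking single-node schemes that use all survivors leaves a gap of at least $n/(r\ell)-h$. Our construction instead rests on a rank identity for Lagrange interpolation.

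Many failures behave differently. If $h\ell/r$ is an integer $b<\ell$, with $r\to\infty$ and $r/n\to0$, the local optimum is $b$ symbols per survivor, but every code needs $b+1-o(1)$ on average.

## 1 Introduction

An $(n,k,\ell)$ MDS array code stores $\ell$ symbols of $\mathbb F_q$ on each of $n$ nodes, so that any $k$ nodes recover the data. When $h$ nodes fail, a repair center rebuilds them from linear combinations sent by $d$ helpers. The cut-set bound [2, 3] limits the total download. It can be attained for all failure sets at once [4], but at high rate this requires large sub-packetization $\ell$ [5]. Finding the best bandwidth for small $\ell$ is part of Open Problem 9 in the survey [6].

Zhang, Li and Hu [1] recently studied the *local* optimum, in which the code may be tailored to one failure set and one helper set. They attach two mixed-alphabet codes to a repair scheme and derive combinatorial and linear-programming (LP) lower bounds. Their paper closes with a question, which we paraphrase.

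**Question** ([1, Section 6]). *When can one code attain the local optima of all repair instances in a given class? When it cannot, how large is the gap?*

For a single failure and $r=\ell=2$, the global optimum is known [7, 8]; over large fields it is about $5n/4$. The counting bounds of [9, 10] apply to all $r$ and $\ell$, but they treat each node separately and so cannot exceed the local optimum. On the construction side, piggybacking [11, 12] repairs one failure in a long code with average bandwidth $k(1+\Theta(1/r))$ when $\ell$ is fixed.

Less is known for several failures. The near-optimal codes of [14], which follow the single-failure codes of [13], have sub-packetization growing with $r$. Mardia, Bartan and Wootters [15] repair any $h$ failures of a Reed–Solomon code over $\mathbb F_{q^\ell}$ with one symbol per helper when $r$ is about $(2h-1)q^{\ell-1}$. For fixed $h$, this reaches lengths of order $r^{\ell/(\ell-1)}$. We know of no earlier result that determines the order of the gap for $h\ge2$ at fixed $\ell$ and unbounded length.

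### 1.1 Our contributions

Let $\beta_{\rm loc}$ be the local optimum of [1]. Let $\beta_{\rm all}$ be the optimal worst-case bandwidth over all failure sets of size $h$ and all helper sets of size $d$. Let $\beta_{\rm free}$ be the optimal worst-case bandwidth when the repair center may choose any helpers. Write $u=n-h-d$ for the number of unavailable survivors. Throughout, $\ell\ge2$ is fixed. The statements allow $h=1$, but our subject is $h\ge2$.

**Result 1: the gap for a fixed number of failures.** Fix $h$ and $u$. There are constants $c,C>0$ such that, for all large $r$, all $n>r$ and all $q\ge3n^r$,
$$\beta_{\rm loc}=d,\qquad \frac{cn}{r^2}-h\ \le\ \beta_{\rm all}-\beta_{\rm loc}\ \le\ \frac{Cn}{r^2}.$$
Since the gap is an integer, it vanishes for $n<r^2/C$. It is positive for $n>hr^2/c$. This answers both parts of the Question in this regime, up to constant factors (Corollary 9). Over the same fields,
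$$\beta_{\rm free}=k+\Theta_{h,\ell}(1+k/r^2)$$
for all $k\ge1$ and $r\ge h$ (Theorem 10).

**Result 2: the number of heavily loaded helpers.** Let $1\le b<\ell$. In every code, the average number of helpers sending more than $b$ symbols is at least
$$\left(\frac{(b+1)h}{\mathrm e\,\ell r}\right)^{b+1}n-h .$$
Under the assumptions of Result 1, and if the characteristic does not divide $b$, some code has $O(n/r^{b+1})$ such helpers in every instance (Theorems 4 and 8). Under these assumptions, the greatest length at which no helper need send more than $b$ symbols is therefore $\Theta(r^{b+1})$.

**Result 3: a constant-factor gap for many failures.** Let $h\ell=br$ for an integer $1\le b<\ell$, and let $r\to\infty$ with $r/n\to0$. Every code has average bandwidth at least $(b+1-o(1))n$. In contrast, $\beta_{\rm loc}=b(n-h)$ when $d=n-h$ and $q\ge3n^r$ (Corollary 13). For example, if $\ell=2$ and $h=r/2$, one prescribed failure set can be repaired at about half the trivial cost $k\ell$, but on average no code saves a constant fraction of that cost.

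In the regimes of Results 1 and 3, the bounds of [1] equal $\beta_{\rm loc}$, so no local argument can improve them.

### 1.2 Technical overview

In the construction, node $j$ receives an $\ell$-subset $T_j$ of a set of $\Theta(r)$ field elements. A failure set $\mathcal H$ determines $S=\bigcup_{j\in\mathcal H}T_j$. Among the sets $T_j$, a fraction of order $1/r$ meets $S$ once, and only a fraction $O(1/r^2)$ meets it twice. The task is to make the nodes that meet $S$ once send a single symbol, while a node with $T_j\subseteq S$ is fully recoverable.

A diagonal matrix, with one nonzero entry for each point of $S\cap T_j$, has these ranks. It is too sparse to give an MDS code, however, and adding a dense entry normally raises the rank by one.

Lagrange interpolation avoids this increase. Let $f=\prod_{a\in S}(X-a)$, take $a_1,a_2\in S$, and put $\omega_t=1/f'(a_t)$. For $x,z\notin S$, the matrix
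$$\begin{pmatrix} f(x)/f(z)&\omega_1f(x)&\omega_2f(x)\\ 1&\omega_1f(z)&0\\ 1&0&\omega_2f(z)\end{pmatrix}$$
has rank three. Deleting the row and column of either $a_t$ leaves rank one. Moreover, every entry is a *linear* function of the Lagrange basis of $S$, given by a formula independent of $S$. The corner entry involves all the basis polynomials and supplies the MDS property. Each remaining entry involves only one of them.

The lower bound for few failures applies a rank estimate to a matrix of determinants indexed by failure sets. The lower bound for many failures shows that independent random failure sets would otherwise produce too long a chain of subspaces of $\ell\times\ell$ matrices.

### 1.3 Organization

Section 2 fixes the model and evaluates the local optimum. Section 3 proves the rank-based lower bounds. Section 4 gives the construction. Section 5 treats many failures, and Section 6 concludes.

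## 2 Preliminaries

We use the model of [1], with $k\ge1$, $\ell\ge2$ and $1\le h\le r$. An $(n,k,\ell)$ MDS array code $\mathcal C$ is defined by $\sum_{j\in[n]}H_jC_j=0$, where $H_j\in\mathbb F_q^{r\ell\times\ell}$ and any $r$ of the blocks form an invertible matrix. For $J\subseteq[n]$, let $H_J$ be the concatenation of the blocks indexed by $J$.

The *load* of node $j$ under a matrix $M$ with $r\ell$ columns is $\operatorname{rank}(MH_j)$. A *repair matrix* for an $h$-set $\mathcal H$ is a matrix $M\in\mathbb F_q^{h\ell\times r\ell}$ with $MH_{\mathcal H}$ invertible. Failed nodes therefore have load $\ell$. The *helpers* are the survivors with positive load, and the bandwidth $\mathrm{BW}(M)$ is the sum of their loads.

Let $\beta(\mathcal C,\mathcal H,\mathcal D)$ be the least bandwidth of a repair matrix for $\mathcal H$ whose helper set is exactly $\mathcal D$, or $+\infty$ if there is none. Define
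$$\beta_{\rm loc}=\min_{\mathcal C}\min_{\mathcal H}\min_{|\mathcal D|=d}\beta(\mathcal C,\mathcal H,\mathcal D),\qquad
\beta_{\rm all}=\min_{\mathcal C}\max_{\mathcal H}\max_{|\mathcal D|=d}\beta(\mathcal C,\mathcal H,\mathcal D),$$
$$\beta_{\rm free}=\min_{\mathcal C}\max_{\mathcal H}\min_{\mathcal D}\beta(\mathcal C,\mathcal H,\mathcal D).$$
Here $\mathcal D$ ranges over sets of survivors. Clearly $\beta_{\rm all}\ge\beta_{\rm free}$. Averages are taken over a uniformly random $h$-set $\mathcal H$.

We use the following standard *nonvanishing principle*. If the product of finitely many nonzero polynomials over $\mathbb F_q$ has degree less than $q$ in each variable, then they are all nonzero at some point with coordinates in $\mathbb F_q$.

When $q\ge n$, we fix distinct $\lambda_1,\dots,\lambda_n\in\mathbb F_q$ and put $\nu_j=(1,\lambda_j,\dots,\lambda_j^{r-1})^{\mathsf T}$.

**Lemma 1 (Local optimum).** *Let $q\ge3n^r$.*

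*(a) If $h\ell+u\le r$, then $\beta_{\rm loc}=d$.*

*(b) If $u=0$, $d\ge r$ and $h\ell=br$ for an integer $b$, then $\beta_{\rm loc}=bd$.*

*Proof.* In (a), the lower bound holds because every helper has positive load. In (b), any $r$ helpers have total load at least $\operatorname{rank}M=br$. Averaging gives the cut-set bound $bd$.

For the upper bounds, fix $\mathcal H$ and $\mathcal D$, and give each survivor the block $I_\ell\otimes\nu_j$. View a row of length $r\ell$ as an $\ell$-tuple of polynomials of degree less than $r$. The block of survivor $j$ evaluates this tuple at $\lambda_j$.

In (a), let $P$ be the monic polynomial whose roots are the $\lambda_j$ of the $u$ unavailable survivors. Let $M$ have rows $(PX^t,0,\dots,0)$ for $0\le t<h\ell$. In (b), let $M=[I_{br}\ \ 0]$. The helper set is $\mathcal D$, and each helper has load $1$ in (a) and $b$ in (b).

Treat the entries of $H_{\mathcal H}$ as variables. The polynomial $\det(MH_{\mathcal H})$ is nonzero because $M$ has full row rank. Each MDS determinant is nonzero, as the substitution $H_j=I_\ell\otimes\nu_j$ shows. The product has degree at most $n^{r-1}+1$ in each variable, so the nonvanishing principle applies. ∎

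*Remark.* The LP bound of [1] lies between $d$ and $\beta_{\rm loc}$, so it is exact in case (a). The cut-set bound, which [1] recovers, is exact in case (b).

We also record some well-known facts; compare [20].

**Lemma 2.** *Every repair matrix has at least $k$ helpers and bandwidth at least $k+\ell-1$. In every code, every $h$-set has a repair matrix of bandwidth at most $k\ell$.*

*Proof.* Fix $i\in\mathcal H$, and take the $\ell$ rows of $(MH_{\mathcal H})^{-1}M$ belonging to $i$. A nonzero combination $v$ of these rows has $vH_j=0$ at the other failed nodes. By the MDS property, $vH_j\ne0$ for at least $k+1$ nodes, and hence for at least $k$ survivors.

Express each $vH_j$, for $j\notin\mathcal H$, in a basis of the row space of $MH_j$. This gives a linear code of length $\mathrm{BW}(M)$, dimension $\ell$ and distance at least $k$. The Singleton bound yields $\mathrm{BW}(M)\ge k+\ell-1$.

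For the last claim, let the rows of $M$ be a basis of the left kernel of $H_J$, where $J$ consists of $r-h$ survivors. The MDS property makes $MH_{\mathcal H}$ invertible, and only $k$ survivors lie outside $J$. ∎

## 3 Rank-Based Lower Bounds

The next lemma is the Caro–Wei random-ordering argument [19], applied to a matrix.

**Lemma 3.** *A square matrix with nonzero diagonal and at most $w_i$ nonzero entries in row $i$ has rank at least $\sum_i1/w_i$.*

*Proof.* Order the indices at random. Keep $i$ if it comes first in the support of row $i$, which happens with probability at least $1/w_i$. The kept indices form a triangular principal submatrix with nonzero diagonal. ∎

### 3.1 Heavily loaded helpers

Using determinants to bound families of subspaces goes back to Lovász [16]. Tamo, Wang and Bruck [17] used a related argument for optimal single-node repair. Here the determinants are indexed by whole failure sets.

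**Theorem 4.** *Let $1\le b<\ell$. Take any MDS array code and any repair matrices $M_{\mathcal H}$, one for each $h$-set. The average number of helpers with load greater than $b$ is at least*
$$\left(\frac{(b+1)h}{\mathrm e\,\ell r}\right)^{b+1}n-h .$$

*Proof.* Put $t=b+1$. Let $R(\mathcal H)$ be the number of nodes with load at least $t$ under $M_{\mathcal H}$, including the $h$ failed nodes.

Let $\widehat H_{\mathcal H}$ consist of the first $t$ columns of each $H_j$, $j\in\mathcal H$. The matrix $M_{\mathcal H}\widehat H_{\mathcal H}$ has rank $ht$. Choose $ht$ rows of $M_{\mathcal H}$, forming $\widehat M_{\mathcal H}$, so that $\widehat M_{\mathcal H}\widehat H_{\mathcal H}$ is invertible. Define
$$\Delta(\mathcal H,\mathcal H')=\det\bigl(\widehat M_{\mathcal H}\widehat H_{\mathcal H'}\bigr).$$
The diagonal of $\Delta$ is nonzero, and the Cauchy–Binet formula gives $\operatorname{rank}\Delta\le\binom{r\ell}{ht}$.

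If $\Delta(\mathcal H,\mathcal H')\ne0$, then every node of $\mathcal H'$ has load at least $t$ under $M_{\mathcal H}$. Thus row $\mathcal H$ has at most $\binom{R(\mathcal H)}h$ nonzero entries. Lemma 3 and Jensen's inequality give
$$\left(\frac{\mathrm e\,r\ell}{ht}\right)^{ht}\ge\binom{r\ell}{ht}\ge\mathbb E\left[\frac{\binom nh}{\binom{R(\mathcal H)}h}\right]\ge\mathbb E\left[\Bigl(\frac n{R(\mathcal H)}\Bigr)^h\right]\ge\left(\frac n{\mathbb E\,R(\mathcal H)}\right)^h .$$
Solve for $\mathbb E\,R(\mathcal H)$ and subtract the $h$ failed nodes. ∎

### 3.2 Stacking single-node schemes

A natural way to repair several nodes is to stack their single-node repair matrices. The next proposition shows that this cannot match Theorem 4 for $b=1$, however efficient those matrices are individually.

**Proposition 5.** *Let $h\ge2$. For each $i\in[n]$, let $M_i$ be a repair matrix for $\{i\}$ that uses all other nodes as helpers. Under the stack of the matrices $M_i$, $i\in\mathcal H$, the average number of survivors with load at least two is at least $n/(r\ell)-h$.*

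*Proof.* For each $j$, choose a line $L_j\subset\mathbb F_q^{1\times\ell}$ that occurs most often as the row space of $M_iH_j$, $i\in[n]$. Suppose it occurs $n-w_j$ times.

Node $j$ has load one under the stack only if all the matrices $M_iH_j$, $i\in\mathcal H$, have the same line as row space. Considering just two random elements of $\mathcal H$ shows that this has probability at most $(n-w_j)/n$. Hence the average number of nodes with load at least two is at least $\sum_jw_j/n$.

Choose a nonzero column $c_j$ annihilated by $L_j$, and a row $v_j$ of $M_j$ with $v_jH_jc_j\ne0$. The matrix with $(j,i)$ entry $v_iH_jc_j$ has nonzero diagonal and rank at most $r\ell$. Its row $j$ has at most $w_j$ nonzero entries. Lemma 3 gives $\sum_j1/w_j\le r\ell$, and Cauchy–Schwarz gives $\sum_jw_j\ge n^2/(r\ell)$. Finally, subtract the $h$ failed nodes. ∎

## 4 A Construction from Lagrange Interpolation

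In this section, $q\ge3n^r$, and $b$ is an integer with $1\le b<\ell$ that is nonzero in $\mathbb F_q$. The bandwidth results use only $b=1$, so they hold in every characteristic. Put $s=h\ell$.

### 4.1 The interpolation matrix

Let $\Omega\subseteq\mathbb F_q$. Let $U$ be the space of tuples $y=(y_a)_{a\in\Omega}$ of polynomials of degree less than $s$, so that $\dim U=s|\Omega|$.

For a nonempty $S\subseteq\Omega$ with $|S|\le s$, put $f=\prod_{a\in S}(X-a)$ and define $y^S\in U$ by
$$y^S_a=\frac{f(X)}{f'(a)(X-a)}\quad(a\in S),\qquad y^S_a=0\quad(a\notin S).$$
The nonzero entries of $y^S$ form the Lagrange basis of $S$.

**Definition (Interpolation matrix).** Let $T=\{a_1,\dots,a_\ell\}\subseteq\Omega$ and $x,z\notin\Omega$. For $y\in U$, let $\widetilde A(y)$ be the square matrix, indexed by $0,\dots,\ell$, with entries
$$\widetilde A_{00}=b\sum_{a\in\Omega}\frac{x-a}{z-a}\,y_a(x),$$
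$$\widetilde A_{0t}=(x-a_t)\,y_{a_t}(x),\qquad \widetilde A_{t0}=y_{a_t}(a_t),\qquad \widetilde A_{tt}=(z-a_t)\,y_{a_t}(z)\qquad(1\le t\le\ell),$$
and zeros elsewhere. Let $A_{T,x,z}(y)$ be the $(\ell+1)\times\ell$ matrix obtained by deleting column $\ell$. It is linear in $y$.

**Lemma 6 (Rank identity).** *The matrix $A_{T,x,z}(y^S)$ is nonzero. It has rank at most $b$ if $|S\cap T|\le b$, and rank $\ell$ if $T\subseteq S$.*

*Proof.* The partial fraction expansion of $1/f$ gives
$$\widetilde A_{00}=b\,f(x)\sum_{a\in S}\frac1{f'(a)(z-a)}=b\,\frac{f(x)}{f(z)}\ne0 .$$
If $a_t\notin S$, then row $t$ and column $t$ of $\widetilde A(y^S)$ vanish. If $a_t\in S$, then
$$\widetilde A_{0t}=\frac{f(x)}{f'(a_t)},\qquad\widetilde A_{t0}=1,\qquad\widetilde A_{tt}=\frac{f(z)}{f'(a_t)}\ne0 .$$

Put $\kappa=|S\cap T|$. The Schur complement of these $\kappa$ nonzero diagonal entries is
$$\widetilde A_{00}-\sum_{t:\,a_t\in S}\frac{\widetilde A_{0t}\widetilde A_{t0}}{\widetilde A_{tt}}=(b-\kappa)\frac{f(x)}{f(z)} .$$
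Hence $\widetilde A(y^S)$ has rank at most $\kappa+1$, and it has rank exactly $b$ when $\kappa=b$. This proves the second claim.

If $T\subseteq S$, then row $\ell$ of $A_{T,x,z}(y^S)$ is $(1,0,\dots,0)$. For $1\le t<\ell$, row $t$ is nonzero exactly in columns $0$ and $t$. These $\ell$ rows are independent. ∎

### 4.2 The code

Let $\mu\ge h$ be an integer, put $m=(\ell+1)\mu$, and assume
$$r\ge2\ell^2sm. \tag{1}$$
Write $r=Nsm+\rho$ with $0\le\rho<sm$, and choose $\Omega$ of size $N$. Identify
$$\mathbb F_q^{1\times r}=(U\otimes\mathbb F_q^{1\times m})\oplus\mathbb F_q^{1\times\rho}.$$

Each node $j$ has a set $T_j\subseteq\Omega$ and an $(\ell+1)\times\ell$ matrix $A_j(y)$ that is linear in $y$. It also has parameters $x_j,z_j\notin\Omega$, $V_j\in\mathbb F_q^{m\times(\ell+1)}$ and $g_j\in\mathbb F_q^{\rho\times1}$. There are two kinds of node.

- An *ordinary node* has $|T_j|=\ell$ and $A_j=A_{T_j,x_j,z_j}$.
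- An *anchor at $a\in\Omega$* has $T_j=\{a\}$ and $g_j=0$. Row $0$ of $A_j(y)$ is $(y_a(x_j),0,\dots,0)$, and the remaining rows form $y_a(a)I_\ell$.

We allow at most $sm$ anchors at each point. For an anchor at $a$, the matrix $A_j(y^S)$ has rank $\ell$ if $a\in S$ and is zero otherwise. Anchors are needed only in Section 4.4.

Let $G_j$ be the $r\times\ell$ matrix of the linear map determined by
$$(y\otimes w,\ \xi)\longmapsto wV_jA_j(y)+(\xi g_j,0,\dots,0).$$
The parity-check blocks are
$$H_j=\begin{bmatrix}G_j\\ \begin{matrix}\mathbf 0&I_{\ell-1}\otimes\nu_j\end{matrix}\end{bmatrix},$$
where $\mathbf 0$ is a single zero column. This triangular form is borrowed from piggybacking [11].

**Lemma 7 (MDS property).** *For any such assignment of sets $T_j$, the parameters can be chosen so that the code is MDS and any $\mu$ of the matrices $V_j$ concatenate to an invertible matrix.*

*Proof.* Let $\tau_j$ be column $0$ of $G_j$. Suppose $\sum_{j\in J}H_jC_j=0$ with $|J|=r$. The Vandermonde rows force coordinates $1,\dots,\ell-1$ of every $C_j$ to vanish. So the code is MDS provided that any $r$ of the $\tau_j$ are independent.

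Fix $J$. We show that $\det(\tau_j:j\in J)$ is a nonzero rational function of the parameters by choosing values in the algebraic closure. Let column $0$ of $V_j$ be a vector $v$, and let its other columns vanish.

For an anchor at $a$, the column $\tau_j$ is then the form $y\otimes w\mapsto y_a(x_j)\,wv$. As $x_j$ and $v$ vary, these forms span the $sm$-dimensional space of forms on the $a$-th component of $U\otimes\mathbb F_q^{1\times m}$. There are at most $sm$ anchors at $a$, so all the anchors in $J$ can be given independent columns.

For an ordinary node, $\tau_j$ is the form
$$(y\otimes w,\ \xi)\longmapsto b\Bigl(\sum_{a\in\Omega}\frac{x_j-a}{z_j-a}\,y_a(x_j)\Bigr)wv+\xi g_j .$$
If $y\ne0$, the sum is a nonzero rational function of $(x_j,z_j)$, since its residue at $z_j=a$ is $(x_j-a)y_a(x_j)$. As $x_j$ and $z_j$ vary, these sums therefore span the dual of $U$. Since $b\neq0$ and $v,g_j$ are arbitrary, the possible values of $\tau_j$ span the whole $r$-dimensional space. We may thus add the ordinary nodes of $J$ one at a time while preserving independence.

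Clear denominators by multiplying each $\tau_j$ by $\prod_{a\in\Omega}(z_j-a)$. We need the following nonzero polynomials to be simultaneously nonzero:

- the resulting determinants, one for each $r$-set $J$;
- the determinants of the concatenations of $\mu$ matrices $V_j$;
- the products $\prod_{a\in\Omega}(x_j-a)(z_j-a)$, one for each $j$.

Each has degree at most $r$ in each variable. Since $\mu\le r$, each variable occurs in at most $2n^{r-1}+1$ of them. Their product has degree less than $3n^r$ in each variable, and the nonvanishing principle applies. ∎

**Choice of the sets.** Let $Q$ be the largest power of two with $\ell Q\le N$. By (1),
$$Q>\frac r{2\ell sm}\ge\ell. \tag{2}$$
Fix $\Xi\subseteq\mathbb F_Q$ of size $\ell$, and identify $\Xi\times\mathbb F_Q$ with a subset of $\Omega$ in any way. We use the standard Reed–Solomon design. The graphs over $\Xi$ of the polynomials of degree at most $b$ are $Q^{b+1}$ sets of size $\ell$, and no two share $b+1$ points.

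Distribute these sets as evenly as possible among the ordinary nodes. If there are $n'$ ordinary nodes, then every $S\subseteq\Omega$ with $|S|\le s$ satisfies
$$\#\{j:|T_j\cap S|>b\}\le\binom s{b+1}\left\lceil\frac{n'}{Q^{b+1}}\right\rceil. \tag{3}$$

**The checks used in repair.** For a failure set $\mathcal H$, put $S=\bigcup_{j\in\mathcal H}T_j$, so that $1\le|S|\le s$. Let $M_S$ be the $m\times r\ell$ matrix whose rows are $y^S\otimes e_1,\dots,y^S\otimes e_m$, padded with zeros. Here the $e_i$ are the standard basis vectors. Then
$$M_SH_j=V_jA_j(y^S). \tag{4}$$
Let $K_j$ be the column space of this matrix. By Lemma 7, any $\mu$ of the spaces $K_j$ have a direct sum. Every failed node has $T_j\subseteq S$, and hence $\dim K_j=\ell$. In particular, $M_SH_{\mathcal H}$ has rank $h\ell$.

### 4.3 Repair from prescribed helpers

**Theorem 8.** *Fix $\ell\ge2$, $h\ge1$, $u\ge0$ and $1\le b<\ell$. There are constants $r_0$ and $C$ with the following property. Let $n>r\ge r_0$ and $q\ge3n^r$, and suppose the characteristic does not divide $b$. Then some $(n,k,\ell)$ MDS array code over $\mathbb F_q$ has, for every $h$-set $\mathcal H$ and every set $\mathcal D$ of $n-h-u$ survivors, a repair matrix with helper set exactly $\mathcal D$ under which at most $Cn/r^{b+1}$ helpers have load greater than $b$.*

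*Proof.* Put $E=\binom s{b+1}$, which is at least $h$, and $\mu=E+u+1$. Let $r_0$ be the right side of (1). Use the code of Section 4.2 with no anchors.

Given $\mathcal H$ and $\mathcal D$, let $Z$ be the set of $u$ unavailable survivors, and let
$$\mathcal E=\{j:|T_j\cap S|>b\}\supseteq\mathcal H .$$
Put $\mathcal F=\mathcal E\cap\mathcal D$ if $n\le Q^{b+1}$, and $\mathcal F=\emptyset$ otherwise. In the first case, (3) gives $|\mathcal E|\le E$. So in both cases $|\mathcal H\cup\mathcal F\cup Z|\le\mu-1$.

Every $K_j$ is nonzero by Lemma 6. For $j\in\mathcal F$, choose a subspace $K_j'\subset K_j$ of codimension one, and put
$$Y=\sum_{j\in Z}K_j+\sum_{j\in\mathcal F}K'_j .$$
Any $\mu$ of the $K_j$ have a direct sum. Therefore $Y$ meets $\sum_{j\in\mathcal H}K_j$ trivially, and $Y$ contains no $K_j$ with $j\in\mathcal D$.

Consider the vector space of matrices $\Lambda\in\mathbb F_q^{h\ell\times m}$ with $\Lambda Y=0$. On this space, $\det(\Lambda M_SH_{\mathcal H})$ is a nonzero polynomial. For each $j\in\mathcal D$, some entry of $\Lambda M_SH_j$ is a nonzero linear form. The product has degree at most $h\ell+n<q$, so some $\Lambda$ makes all of them nonzero.

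Then $M=\Lambda M_S$ is a repair matrix with helper set exactly $\mathcal D$. Helpers in $\mathcal F$ have load one. Helpers outside $\mathcal E$ have load at most $b$, by (4) and Lemma 6.

If $n\le Q^{b+1}$, no helper has load greater than $b$. Otherwise, (2) and (3) bound the number of such helpers by
$$|\mathcal E|\le\frac{2En}{Q^{b+1}}\le2E(2\ell sm)^{b+1}\frac n{r^{b+1}} .\qquad∎$$

**Corollary 9 (Local–global gap).** *Fix $\ell\ge2$, $h\ge1$ and $u\ge0$. There are constants $r_0$ and $C$ such that, for $n>r\ge r_0$, $q\ge3n^r$ and $d=n-h-u$, we have $\beta_{\rm loc}=d$ and*
$$\left(\frac{2h}{\mathrm e\,\ell}\right)^2\frac n{r^2}-h\ \le\ \beta_{\rm all}-\beta_{\rm loc}\ \le\ \frac{Cn}{r^2}.$$

*Proof.* Lemma 1(a) gives $\beta_{\rm loc}=d$. If a scheme has $d$ helpers, of which $t$ have load greater than one, its bandwidth lies between $d+t$ and $d+(\ell-1)t$. Apply Theorems 4 and 8 with $b=1$. ∎

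### 4.4 Repair with a free choice of helpers

When the repair center chooses its helpers, anchors allow it to leave almost $r$ survivors idle.

**Theorem 10.** *Let $k\ge1$, $1\le h\le r$ and $q\ge3n^r$. Then*
$$k+\max\left\{\ell-1,\ \Bigl(\frac{2h}{\mathrm e\,\ell r}\Bigr)^2n-h\right\}\ \le\ \beta_{\rm free}\ \le\ k+O_\ell\!\left(h^4+\frac{h^6k}{r^2}\right).$$
*In particular, $\beta_{\rm free}=k+\Theta_{h,\ell}(1+k/r^2)$. The lower bound holds over every finite field, and also for the average bandwidth.*

*Proof.* By Lemma 2, the bandwidth is at least $k+\ell-1$. It is also at least $k$ plus the number of helpers with load greater than one. Theorem 4 now gives the lower bound.

For the upper bound, take $b=1$ and $\mu=h$, so that $sm=h^2\ell(\ell+1)$. If (1) fails, then $r=O_\ell(h^2)$. In that case the code with blocks $I_\ell\otimes\nu_j$ and the bound $k\ell$ of Lemma 2 suffice.

If (1) holds, use the code of Section 4.2 with exactly $sm$ anchors at every point of $\Omega$. There are $n'=k+\rho<k+sm$ ordinary nodes. Given $\mathcal H$, the matrix $M_SH_{\mathcal H}$ has rank $h\ell$, so some $h\ell$ rows of $M_S$ form a repair matrix $M$.

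Anchors at points outside $S$ have load zero. There are at most $s^2m$ other anchors, each with load at most $\ell$. Ordinary nodes have load at most one, except for those counted in (3). Hence
$$\mathrm{BW}(M)\le k+sm+\ell s^2m+(\ell-1)\binom s2\left\lceil\frac{k+sm}{Q^2}\right\rceil .$$
By (2), this is $k+O_\ell(h^4+h^6k/r^2)$. ∎

## 5 A Constant-Factor Gap for Many Failures

In this section, $h\ell=br$ for an integer $1\le b<\ell$, and the finite field is arbitrary. Call a node *light* under a repair matrix if its load is at most $b$. Failed nodes are never light. In the local scheme of Lemma 1(b), all survivors are light.

The next lemma adapts the invariant-subspace argument of [17, 18] from single-node repair.

**Lemma 11 (Chains of light sets).** *Let $M_1,\dots,M_L$ be repair matrices for $h$-sets in one code. Let $I_t$ be the set of nodes that are light under all of $M_1,\dots,M_t$, with $I_0=[n]$. If*
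$$I_0\supsetneq I_1\supsetneq\dots\supsetneq I_L\qquad\text{and}\qquad|I_L|>r,$$
*then $L<\ell^2$.*

*Proof.* Relabel so that $1,\dots,r+1\in I_L$. Loads are unchanged by a change of basis in the parity checks, with the corresponding change in the $M_t$. They are also unchanged by a change of basis in any node.

We may therefore assume that $[H_1\ \cdots\ H_r]$ is the identity. For $j>r$, the matrix $H_j$ consists of $\ell\times\ell$ blocks $P_{j,1},\dots,P_{j,r}$, all invertible by the MDS property. After a block-diagonal change of basis in the checks and compensating changes in nodes $1,\dots,r$, we may also assume that every $P_{r+1,i}$ is the identity.

Nodes $1,\dots,r$ are light, so each of the $r$ column blocks of $M_t$ has rank at most $b$. Since $M_t$ has rank $br$, its row space is a product $B_{t,1}\times\dots\times B_{t,r}$ of $b$-dimensional subspaces of $\mathbb F_q^{1\times\ell}$. The row space of $M_tH_{r+1}$ is $\sum_iB_{t,i}$, which has dimension at most $b$. Thus all the $B_{t,i}$ equal one subspace $B_t$.

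For $j>r$, the row space of $M_tH_j$ is $\sum_iB_tP_{j,i}$. So $j$ is light under $M_t$ if and only if every matrix $P_{j,i}P_{j,1}^{-1}$ preserves $B_t$.

Let $\mathcal S_t$ be the vector space of $\ell\times\ell$ matrices that map each of $B_1,\dots,B_t$ into itself. A node $j\in I_{t-1}\setminus I_t$ has $j>r$, and it supplies an element of $\mathcal S_{t-1}\setminus\mathcal S_t$. Since $\dim\mathcal S_0=\ell^2$ and $\mathcal S_L$ contains the identity, $L\le\ell^2-1$. ∎

**Theorem 12.** *Let $h\ell=br$ with $1\le b<\ell$. For any MDS array code and any choice of repair matrices, the average bandwidth is at least*
$$(b+1)\left(n-h-n\Bigl(\frac rn+\frac{\ell^2}h\Bigr)^{1/\ell^2}\right).$$

*Proof.* Let $\pi_j$ be the probability that node $j$ is light for a random failure set, and put $\sigma=\frac1n\sum_j\pi_j$. Draw $L=\ell^2$ independent failure sets $\mathcal H_1,\dots,\mathcal H_L$. Define $I_t$ from their repair matrices as in Lemma 11. By Jensen's inequality,
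$$\mathbb E\,\frac{|I_L|}n=\frac1n\sum_j\pi_j^L\ge\sigma^L .$$

By Lemma 11, either $|I_L|\le r$ or $I_t=I_{t-1}$ for some $t$. In the second case $\mathcal H_t$ misses $I_{t-1}$, because failed nodes are not light. Therefore
$$\frac{|I_L|}n\le\frac rn+\sum_{t=1}^L\frac{|I_{t-1}|}n\,\mathbf 1[\mathcal H_t\cap I_{t-1}=\emptyset].$$
Condition on $I_{t-1}$ and put $\xi=|I_{t-1}|/n$. The $t$-th summand has expectation at most $\xi(1-\xi)^h\le1/h$. It follows that $\sigma^L\le r/n+L/h$.

On average, $n-h-\sigma n$ survivors are not light, and each has load at least $b+1$. ∎

**Corollary 13.** *Fix $1\le b<\ell$. Let $h\ell=br$ and $d=n-h$, and let $r\to\infty$ with $r/n\to0$. If $q\ge3n^r$, then*
$$\beta_{\rm loc}=b(n-h),\qquad\beta_{\rm all}\ge\beta_{\rm free}\ge\Bigl(\frac{b+1}b-o(1)\Bigr)\beta_{\rm loc}.$$
*If $b=\ell-1$, then $\beta_{\rm free}=(1-o(1))k\ell$.*

*Proof.* Here $h\to\infty$ and $h/n\to0$, and eventually $d\ge r$. Combine Lemma 1(b) with Theorem 12. For the last claim, use also the upper bound $k\ell$ of Lemma 2. ∎

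## 6 Conclusion

We compared local and global centralized linear repair at fixed sub-packetization over large fields. For a fixed number of failures and unavailable survivors, the local optima are compatible up to a length of order $r^2$. Beyond that length, the bounds of [1] fall short of the global optimum by $\Theta(n/r^2)$. When $h=r/\ell$, $r\to\infty$ and $r/n\to0$, they fall short by a factor of at least $2-o(1)$.

Several questions remain open. Our construction uses fields of size $3n^r$ and has large constants, so it settles the order of growth but does not give a practical code. For growing $h$, the coefficient of $k/r^2$ in Theorem 10 is known only to lie between the orders $h^2$ and $h^6$. We have not determined the gap when the number of unavailable survivors grows with $r$. Finally, Theorem 12 requires $h\ell/r$ to be an integer, and we have shown it to be asymptotically tight only for $b=\ell-1$.
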